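# A short proof of the joint asymptotic normality of the estimated conditional mode under strong mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of the conditional mode at finitely many distinct points are known to be jointly asymptotically normal, with diagonal covariance matrix, for a strictly stationary strongly mixing sample. The result requires a smooth density with unique nondegenerate conditional modes, bounded pair densities, and conditions on the kernel, the bandwidth and the mixing rate.

We give a short proof of this theorem. One sum of pairwise covariances controls both the variance and the characteristic function, so the sample is not divided into blocks and the assumption on block lengths can be dropped. Uniform convergence of the derivatives of the density estimate is not needed.

**Keywords:** conditional mode, kernel estimation, strong mixing, characteristic function, joint asymptotic normality.

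## 1 Introduction

Let $Z_j=(X_j,Y_j)$ be a strictly stationary sequence in $\mathbb R^2$. Write $f(x,y)$ for the density of $Z_1$, $g(x)=\int f(x,y)\,dy$ for that of $X_1$, and $f(y|x)=f(x,y)/g(x)$. The conditional mode $M(x)$ is the maximizer of $f(\cdot\,|x)$, assumed unique. Given a kernel $K$ and a bandwidth $h=h_n$, put

$$
f_n(x,y)=\frac1{nh^2}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big)K\Big(\frac{y-Y_j}h\Big),\qquad
g_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big).
$$

The estimate $M_n(x)$ is any measurable maximizer of $y\mapsto f_n(x,y)/g_n(x)$, defined arbitrarily when $g_n(x)=0$.

For independent data, the consistency and asymptotic normality of $M_n(x)$ are due to Samanta and Thavaneswaran [12]. Mixing data are treated by Berlinet, Gannoun and Matzner-Løber [3] and by Louani and Ould-Saïd [8]. The joint limit theorem considered here is Theorem 1 of [1]. Its proof uses large and small blocks, following Roussas and Tran, and then passes from the density estimate to the mode by quoting two lemmas of [12].

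This paper proves the whole theorem directly, including that last passage. The only result on mixing that we quote is the covariance inequality for bounded variables. There are two simplifications.

The first is in the central limit step, where the closest earlier arguments are the following. Bardet, Doukhan, Lang and Ragache [2, Lemma 3] reduce normality to bounding the covariance between the exponential of each summand and the exponential of the preceding sum. Rio [11] splits a function of the preceding sum into increments, within Lindeberg's method. That method was applied to kernel density estimates by Coulon-Prieur and Doukhan [4] and, under strong mixing, by El Machkouri [6]. We apply the splitting directly to the exponentials of the uncentered summands. This gives a pairwise bound, in the spirit of Newman's inequality for associated variables [9], and it is the same bound that the variance already requires. The separate first-order, second-order and remainder estimates of [6] do not arise.

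The second is in the passage to the mode. The usual argument, which goes back to Parzen [10], proves that the estimated second derivative converges uniformly. We use Parzen's Fourier bound for $f_n$ alone, which already places $M_n(x)$ within $o(h)$ of $M(x)$. On so short an interval a pointwise moment bound for the second derivative suffices.

## 2 Assumptions

We use assumptions (A1)–(A5) of [1].

**(A1)** The sequence $(Z_j)$ is strictly stationary and strongly mixing, with coefficients $\alpha(l)$. Moreover,

- (i) $g$ is uniformly continuous;
- (ii) the derivatives $f^{(j,k)}=\partial^{j+k}f/\partial x^j\partial y^k$ of orders $1\le j+k\le4$ exist and are bounded.

**(A2)** The kernel satisfies:

- (i) $K(u)\to0$ as $|u|\to\infty$;
- (ii) $K$, $K'$ and $K''$ have bounded variation;
- (iii) $u^2K(u)\to0$ and $u^2K'(u)\to0$ as $|u|\to\infty$;
- (iv) $\int K(u)\,du=1$ and $\int uK(u)\,du=\int u^2K(u)\,du=0$;
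- (v) $\int|u|^3|K(u)|\,du<\infty$.

**(A3)** $h>0$, $nh^8\to\infty$ and $nh^{10}\to0$.

**(A4)** For some positive numbers $c_n$ and some $\gamma\in(0,1)$,
$$
c_nh^2\to0,\qquad h^{-2(1-\gamma)}\sum_{l\ge c_n}\alpha(l)^{1-\gamma}\to0 .
$$

**(A5)** For $j\ge2$ the pair $(Z_1,Z_j)$ has a density $f_{Z_1,Z_j}$, and $|f_{Z_1,Z_j}(z,z')-f(z)f(z')|$ is bounded uniformly in $j,z,z'$.

Assumption (A6) of [1], on the block lengths, is not used. Some exponents are hard to read in the available copy of [1]. Those in (A4) are the ones required by its estimates (7) and (8), and the Remark below shows that $nh^6\to\infty$ would suffice in (A3).

Throughout, $n$ is large enough that $h\le1$, and $C$ denotes constants independent of $n$. Three consequences of the assumptions will be used.

**(a)** The functions $f$ and $g$ are uniformly continuous and integrable, so they are bounded and vanish at infinity. By (A5), the densities of the pairs $(Z_j,Z_k)$, $j\ne k$, have a common bound.

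**(b)** The functions $K,K',K''$ are bounded and integrable. For $K'$ and $K''$, integrability holds because they are derivatives of functions of bounded variation. Let $\widehat K(\tau)=\int e^{-i\tau u}K(u)\,du$. Since $K,K'\in L^2$, Plancherel's theorem gives $(1+|\tau|)\widehat K\in L^2$. Hence $\widehat K\in L^1$ by the Cauchy–Schwarz inequality.

**(c)** By (A4), $\sum_l\alpha(l)<\infty$. Also, since $\min(1,u)\le u^{1-\gamma}$ for $u\geq 0$,
$$
\varepsilon_n:=\sum_{l\ge1}\min\{h^2,\,h^{-2}\alpha(l)\}\le c_nh^2+\sum_{l\ge c_n}\big(h^{-2}\alpha(l)\big)^{1-\gamma}\to0 .
$$

For complex random variables write $\operatorname{Cov}(U,V)=E(UV)-EU\,EV$. If $U$ is a bounded measurable function of $Z_1,\dots,Z_j$ and $V$ is one of $Z_k$, $k>j$, then
$$
|\operatorname{Cov}(U,V)|\le16\,\alpha(k-j)\,\|U\|_\infty\|V\|_\infty. \tag{1}
$$
This is Ibragimov's inequality [7, Theorem 17.2.1], applied to real and imaginary parts.

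Finally, set
$$
a=(nh^4)^{-1/2},\qquad S_n(w)=(nh^2)^{-1/2}\sum_{j=1}^n\big\{w(Z_j)-Ew(Z_j)\big\}.
$$
In this notation (A3) says that $a=o(h^2)$ and $h^3=o(a)$.

## 3 Main Results

Two lemmas precede the theorem. Assumptions (A1)–(A5) are in force in both.

**Lemma 1.** *Let $w=w_n$ be real Borel functions on $\mathbb R^2$ with $|w|\le L$ and $\int|w|\le Lh^2$, where $L$ is fixed.*

*(i) $ES_n(w)^2\le C$, where $C$ depends on $w$ only through $L$.*

*(ii) If $h^{-2}Ew(Z_1)^2\to\sigma^2$, then $Ee^{iS_n(w)}\to e^{-\sigma^2/2}$.*

**Proof.** Put $\xi_j=(nh^2)^{-1/2}w(Z_j)$. By (a), for $j\ne k$,
$$
\xi_j^2\le\frac C{nh^2},\qquad E\xi_j^2\le\frac Cn,\qquad E|\xi_j\xi_k|+E|\xi_j|\,E|\xi_k|\le\frac{Ch^2}n .
$$
Suppose that, for each $j$, $U_j$ is a function of $Z_1,\dots,Z_j$ and $V_j$ is a function of $Z_j$, with $|U_j|,|V_j|\le|\xi_j|$. For $j<k$, the third bound gives $|\operatorname{Cov}(U_j,V_k)|\le Ch^2/n$. The first bound and (1) give $|\operatorname{Cov}(U_j,V_k)|\le C\alpha(k-j)/(nh^2)$. Each lag occurs at most $n$ times, so
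$$
\sum_{1\le j<k\le n}|\operatorname{Cov}(U_j,V_k)|\le C\varepsilon_n\to0. \tag{2}
$$

(i) Take $U_j=V_j=\xi_j$. Then $ES_n(w)^2\le nE\xi_1^2+C\varepsilon_n\le C$.

(ii) Let $Q_k=e^{i(\xi_1+\dots+\xi_k)}$, $Q_0=1$ and $\varphi=Ee^{i\xi_1}$. Take
$$
U_j=Q_j-Q_{j-1},\qquad V_j=e^{i\xi_j}-1,
$$
so that $|U_j|=|V_j|\le|\xi_j|$. Since $Q_{k-1}=1+\sum_{j<k}U_j$,
$$
EQ_k-\varphi\,EQ_{k-1}=\operatorname{Cov}(Q_{k-1},e^{i\xi_k})=\sum_{j<k}\operatorname{Cov}(U_j,V_k).
$$
Multiply by $\varphi^{n-k}$, which has modulus at most one, and sum over $k=1,\dots,n$. The left side telescopes to $EQ_n-\varphi^n$. With $\eta=\xi_1-E\xi_1$, (2) therefore gives
$$
\big|Ee^{iS_n(w)}-(Ee^{i\eta})^n\big|=|EQ_n-\varphi^n|\le C\varepsilon_n .
$$
Now $E\eta=0$, $\|\eta\|_\infty\to0$ and $nE\eta^2=h^{-2}Ew(Z_1)^2+O(h^2)\to\sigma^2$. Hence $Ee^{i\eta}=1-\{\sigma^2+o(1)\}/(2n)$, whose $n$th power tends to $e^{-\sigma^2/2}$. ∎

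**Lemma 2.** *For each fixed $x$:*

*(i) $\sup_y|Ef_n^{(0,m)}(x,y)-f^{(0,m)}(x,y)|\le Ch^3$ for $m=0,1$;*

*(ii) $E\sup_y|f_n(x,y)-f(x,y)|\le Ca$, and $g_n(x)\to g(x)$ in probability.*

**Proof.** (i) We have
$$
Ef_n^{(0,m)}(x,y)=\iint K(u)K(v)f^{(0,m)}(x-hu,y-hv)\,du\,dv .
$$
For $m=0$ this is a change of variables. The case $m=1$ follows by differentiation, since $K'$ and $f^{(0,1)}$ are bounded. Apply Taylor's formula in the first argument and integrate in $u$, then do the same in the second argument. By (A2)(iv) the terms of degrees one and two vanish. By (A2)(v) and the boundedness of $f^{(3,m)}$ and $f^{(0,m+3)}$, the remainders contribute at most $Ch^3$.

(ii) Put
$$
T(\tau)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big)e^{-i\tau Y_j/h}.
$$
By (1) and the summability of $\alpha$, $E|T(\tau)-ET(\tau)|^2\le C/(nh^2)=C(ah)^2$ uniformly in $\tau$. Fourier inversion, justified by (b), gives
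$$
f_n(x,y)=\frac1{2\pi h}\int\widehat K(\tau)e^{i\tau y/h}T(\tau)\,d\tau .
$$
Consequently
$$
E\sup_y|f_n(x,y)-Ef_n(x,y)|\le\frac1{2\pi h}\int|\widehat K(\tau)|\,E|T(\tau)-ET(\tau)|\,d\tau\le Ca .
$$
Together with (i) and $h^3=o(a)$, this proves the first assertion. For the second, $g_n(x)=T(0)$ has variance tending to zero. Its mean $\int K(u)g(x-hu)\,du$ tends to $g(x)$ by dominated convergence. ∎

We come to the theorem of [1]. The condition $f^{(0,2)}\ne0$ below is implicit there, since this quantity appears in the denominator of the variance.

**Theorem 1.** *Assume (A1)–(A5). Let $x_1,\dots,x_t$ be distinct points at each of which the conditional mode is unique, $f(x_r,M(x_r))>0$ and $f^{(0,2)}(x_r,M(x_r))\ne0$. Then*
$$
(nh^4)^{1/2}\big(M_n(x_1)-M(x_1),\dots,M_n(x_t)-M(x_t)\big)^T
$$
*converges in distribution to a centered normal vector whose covariance matrix is diagonal, with entries*
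$$
b_{rr}=\frac{f(x_r,M(x_r))}{\{f^{(0,2)}(x_r,M(x_r))\}^2}\iint\{K(u)K'(v)\}^2\,du\,dv .
$$

**Proof.** Fix $x=x_r$ and write
$$
M=M(x),\quad M_n=M_n(x),\quad d=M_n-M,\quad F=f(x,\cdot),\quad F_n=f_n(x,\cdot),\quad D=F_n-EF_n .
$$

We first locate $M_n$. Since $F$ is continuous and $F(M)>0$, we have $g(x)>0$. By Lemma 2(ii) the event $\{g_n(x)>0\}$ has probability tending to one. On this event $M_n$ maximizes $F_n$, and all relations involving $M_n$ below are understood to hold there.

The function $F$ vanishes at infinity, has the unique maximizer $M$, and satisfies $F''(M)<0$. So there is $\kappa>0$ with $F(M)-F(y)\ge\kappa\min\{(y-M)^2,1\}$ for all $y$. Since $F_n(M_n)\ge F_n(M)$,
$$
\kappa\min(d^2,1)\le(F_n-F)(M_n)-(F_n-F)(M)\le2\sup_y|F_n(y)-F(y)| . \tag{3}
$$
Take $\rho=(ah^2)^{1/4}$. Because $a=o(h^2)$, both $\rho/h$ and $a/\rho^2$ tend to zero. Thus (3), Lemma 2(ii) and Markov's inequality give
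$$
P(|d|>\rho)\to0,\qquad\text{with }\rho=o(h). \tag{4}
$$

Next we linearize. For $m=1,2$, the definition of $f_n$ gives
$$
D^{(m)}(y)=ah^{1-m}S_n(w),\qquad w(u,v)=K\Big(\frac{x-u}h\Big)K^{(m)}\Big(\frac{y-v}h\Big).
$$
By (b), Lemma 1(i) applies with $L$ independent of $y$, so
$$
\sup_yE|D^{(m)}(y)|\le Cah^{1-m}. \tag{5}
$$
In particular,
$$
E\int_{M-\rho}^{M+\rho}|D''(y)|\,dy\le Ca\rho/h=o(a).
$$
With (4), this shows that $D'(M_n)=D'(M)+o_P(a)$. Using Lemma 2(i), $h^3=o(a)$ and $F'(M)=0$, we obtain
$$
0=F_n'(M_n)=F'(M_n)+O(h^3)+D'(M_n)=\{F''(M)+o_P(1)\}\,d+D'(M)+o_P(a).
$$
Since $D'(M)=O_P(a)$ by (5), it follows that
$$
\frac{M_n(x_r)-M(x_r)}a=-\frac{S_n(w_r)}{f^{(0,2)}(x_r,M(x_r))}+o_P(1), \tag{6}
$$
where
$$
w_r(u,v)=K\Big(\frac{x_r-u}h\Big)K'\Big(\frac{M(x_r)-v}h\Big).
$$

It remains to find the joint limit of the $S_n(w_r)$. After a change of variables, $h^{-2}E\{w_r(Z_1)w_s(Z_1)\}$ equals
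$$
\iint K(u)K'(v)\,K\Big(u+\frac{x_s-x_r}h\Big)K'\Big(v+\frac{M(x_s)-M(x_r)}h\Big)f\big(x_r-hu,M(x_r)-hv\big)\,du\,dv .
$$
The integrand is dominated by $C|K(u)K'(v)|$. For $r\ne s$ the integral tends to zero by (A2)(i). For $r=s$ it tends to
$$
\sigma_r^2=f(x_r,M(x_r))\iint\{K(u)K'(v)\}^2\,du\,dv .
$$
For real $\lambda_1,\dots,\lambda_t$, Lemma 1(ii) with $w=\sum_r\lambda_rw_r$ now gives
$$
E\exp\Big\{i\sum_r\lambda_rS_n(w_r)\Big\}\to\exp\Big\{-\frac12\sum_r\lambda_r^2\sigma_r^2\Big\}.
$$
By Lévy's continuity theorem, $(S_n(w_1),\dots,S_n(w_t))$ converges in distribution to $N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_t^2))$. The theorem follows from (6) and Slutsky's lemma. ∎

**Remark.** Theorem 1 remains true if $nh^8\to\infty$ is weakened to $nh^6\to\infty$, that is, to $a=o(h)$, with the other assumptions unchanged. Eddy [5] obtained a similar weakening for the unconditional mode of independent data.

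The stronger condition was used only to obtain (4). Under the weaker one, (3) and Lemma 2(ii) still give $P(|d|>1)\to0$, and we finish with an integral form of the standard peeling argument for M-estimators. Take $\rho=(ah)^{1/2}=o(h)$. If $g_n(x)>0$ and $\rho<|d|\le1$, the first inequality in (3) yields
$$
\kappa\le\frac1{d^2}\int_{|z|\le|d|}|(F_n'-F')(M+z)|\,dz\le\int_{\mathbb R}\frac{|(F_n'-F')(M+z)|}{\max(|z|,\rho)^2}\,dz .
$$
By (5) and Lemma 2(i), the last integral has expectation at most $Ca/\rho\to0$. Markov's inequality gives (4), and the rest of the proof is unchanged.

## References

[1] The source paper, on the joint asymptotic normality of the estimated conditional mode at finitely many points under strong mixing. The available copy has no title page; from memory, the authors are R. Salha and D. Ioannides.

[2] J.-M. Bardet, P. Doukhan, G. Lang and N. Ragache, Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Stat.* 12 (2008), 154–172.

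[3] A. Berlinet, A. Gannoun and E. Matzner-Løber, Normalité asymptotique d'estimateurs convergents du mode conditionnel, *Canad. J. Statist.* 26 (1998), 365–380.

[4] C. Coulon-Prieur and P. Doukhan, A triangular central limit theorem under a new weak dependence condition, *Statist. Probab. Lett.* 47 (2000), 61–68.

[5] W. F. Eddy, Optimum kernel estimators of the mode, *Ann. Statist.* 8 (1980), 870–882.

[6] M. El Machkouri, Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Stat. Inference Stoch. Process.* 14 (2011), 73–84; arXiv:1008.1342.

[7] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Groningen, 1971.

[8] D. Louani and E. Ould-Saïd, Asymptotic normality of kernel estimators of the conditional mode under strong mixing hypothesis, *J. Nonparametr. Statist.* 11 (1999), 413–442.

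[9] C. M. Newman, Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.* 74 (1980), 119–128.

[10] E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Statist.* 33 (1962), 1065–1076.

[11] E. Rio, About the Lindeberg method for strongly mixing sequences, *ESAIM Probab. Stat.* 1 (1995), 35–61.

[12] M. Samanta and A. Thavaneswaran, Non-parametric estimation of the conditional mode, *Comm. Statist. Theory Methods* 19 (1990), 4515–4524.
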